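# How Fast Does Context Zoom In?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-Context Risk Minimization (ICRM) classifies a query with the help of unlabeled examples from the same environment. Gupta et al. (2023) proved that, under suitable assumptions, an infinitely long context lets such learners *zoom in* on the best predictor of that environment. We determine what a context of length $t$ achieves. For arbitrary environments, we remove their amortization assumption and bound the excess cross-entropy of ICRM from both sides. In their Gaussian model, extended to any number of classes, one algorithm has excess risk $O(1/t)$ at every nondegenerate test environment inside the Voronoi cells. Averaged over environments, however, the optimal excess risk is $(\mathcal P+o(1))/\sqrt t$, where $\mathcal P$ is an explicit weighted perimeter of the cells. ICRM attains the optimal constant even when the distribution of environments shifts at test time. The square root comes from ambiguity in naming the classes, and no other choice of cells removes it.

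## 1 Introduction

A classifier deployed in a new hospital sees many inputs from that hospital and none of their labels. These inputs say something about the new environment, and a good learner should use them. Marginal transfer methods compress them into an embedding (Blanchard et al., 2021). The ICRM method of Gupta, Jegelka, Lopez-Paz and Ahuja (2023) hands them to a sequence model as context.

Two full zoom-in theorems support ICRM. In distribution, its loss converges to that of the environment risk minimizer, provided that an *amortization function* recovers the relevant features of the environment from the context. Out of distribution, with two Gaussian classes, some in-context algorithm becomes Bayes optimal in the Voronoi cells of the training environments. Both statements concern infinitely long contexts. How much context is enough?

Classical asymptotics suggest an excess loss of order $1/t$ (Yamazaki, 2014). We show that this guess is right for a single environment and wrong for the average loss that ICRM minimizes. Unlabeled inputs reveal the classes but not their names. Near the boundary of a cell, two namings remain plausible, and this thin layer of environments accounts for the entire leading term.

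| | Gupta et al. (2023) | This paper |
|---|---|---|
| Arbitrary environments | limit, assuming amortization | limit and two-sided finite-$t$ bounds, without that assumption |
| One Gaussian test environment | limit, two classes | bound of order $1/t$ at every $t$, any number of classes |
| Gaussian model, on average | no rate | exact asymptotics $\mathcal P/\sqrt t$, attained by ICRM under shift |

Section 2 fixes the setting. Section 3 gives the finite-context guarantees. Section 4 states our main result, the exact law, and Section 5 discusses its limits. Proofs and related work are in the appendices.

## 2 The problem of zooming in

An environment $e$ is a distribution $P_e$ of an input $X$ and a label $Y\in\{1,\dots,K\}$, with $K\ge2$. Inputs and environments range over standard Borel spaces. We write $M_e$ for the law of $X$ and $\eta_e(x)$ for the conditional law of $Y$. The context $C_t$ consists of $t$ independent draws from $M_e$, independent of $(X,Y)$. The excess cross-entropy of an in-context predictor $h$ is
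$$\mathcal R_t(h,e)=\mathbb E_e\,\mathrm{KL}\big(\eta_e(X)\,\|\,h(X;C_t)\big).$$

When trained on environments $E\sim\pi$, ICRM is the predictor $h_\pi=P(Y\mid X,C_t)$. It attains the *zoom-in gap*
$$\Delta_t(\pi)=\min_h\int\mathcal R_t(h,e)\,d\pi(e)=H(Y\mid X,C_t)-H(Y\mid X,E).$$
Theorem 1 of Gupta et al. says that $\Delta_t\to0$ under amortization. Like them, we treat the training distributions as known.

Their out-of-distribution model has $P(Y=i)=p_i$ and $X\mid Y=i\sim\mathcal N(\mu_i,\Sigma_i)$. Appendix A.5 adds an unknown nonlinear mixing map. An environment is a point $\gamma=(p_i,\mu_i,\Sigma_i)_{i\le K}$ in the affine space $\mathbb A$ defined by $\sum_ip_i=1$, $\mu_i\in\mathbb R^d$ and $\Sigma_i$ symmetric. We use the Euclidean norm, which is Frobenius on matrices, and put $D=\dim\mathbb A$. The set $\Theta$ of valid parameters is the union of the compact convex sets
$$\Theta_R=\{p_i\ge1/R,\ \ \|\mu_i\|\le R,\ \ R^{-1}\mathrm{Id}\preceq\Sigma_i\preceq R\,\mathrm{Id}\ \text{ for all }i\},\qquad R=K+1,K+2,\dots$$

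A permutation $\sigma$ of the labels acts isometrically on $\mathbb A$, and $M_{\sigma\gamma}=M_\gamma$. Given finitely many training environments $\gamma_e$, call the points $\sigma\gamma_e$ *sites*, and assume they are distinct. The *Voronoi region* $V$ is the open set of points strictly closer to some $\gamma_e$ than to every site with $\sigma\ne\mathrm{id}$. The sets $\sigma V$ are disjoint and their closures cover $\mathbb A$. The boundary $\partial V$ lies in finitely many bisecting hyperplanes.

## 3 Domain generalization via finite contexts

We begin with arbitrary environments. Let $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. The disagreement of two environments on their common inputs is
$$\operatorname{dis}(e,e')=\int d_H^2\big(\eta_e(x),\eta_{e'}(x)\big)\,d(M_e\wedge M_{e'})(x).$$
Zooming in is hard when many environments can be paired with others that look alike but disagree. We measure this by
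$$\Omega(r)=\sup\ \mathbb E\big[\operatorname{dis}(E,E')\,\mathbf 1\{d_H(M_E,M_{E'})\le r\}\big],$$
where the supremum runs over all couplings with $E\sim\pi$ and $E'\sim\pi$. Let $N(r)\ge1$ be the least number of Hellinger balls of radius $r$ whose union contains $M_E$ with probability at least $1-r^2$.

**Theorem 1 (Finite iid zoom-in).** *For every $\pi$, the gap $\Delta_t(\pi)$ decreases to $I(Y;E\mid X,M_E)$. Moreover, for $t\ge3$,*
$$\tfrac1{64}\,\Omega(t^{-1/2})\ \le\ \Delta_t(\pi)\ \le\ A\log(Kt)\,\big(\Omega(10r)+r^2\big).$$
*Here $A$ is a universal constant, and the upper bound holds for every $r>0$ with $tr^2\ge\log(tN(r))$.*

Thus ICRM zooms in if and only if $Y\perp E\mid(X,M_E)$. For finite-dimensional families, the bounds also determine the exponent. If $\log N(r)=O(\log(1/r))$ and $\Omega(r)=r^{a+o(1)}$ with $0\le a\le2$, then $\Delta_t=t^{-a/2+o(1)}$.

We now turn to unseen Gaussian environments. Their difficulty depends on how distinct the classes are and on how far the boundary is. For the first, set
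$$s_{ij}=\min\big\{1,\max(\|\mu_i-\mu_j\|,\|\Sigma_i-\Sigma_j\|^{1/2})\big\},\qquad s_i=\min_{j\ne i}s_{ij},\qquad w(\gamma)=\min_i\ s_i^2\prod_{j\ne i}s_{ij}^4.$$
For the second, when $w(\gamma)>0$, set
$$\|\gamma'-\gamma\|_\gamma=\max_i\max\Big\{|p_i'-p_i|,\ \frac{\|\mu_i'-\mu_i\|}{s_i},\ \frac{\|\Sigma_i'-\Sigma_i\|}{s_i^2}\Big\},\qquad b(\gamma)=\min\Big\{1,\inf_{\gamma'\notin V}\|\gamma'-\gamma\|_\gamma\Big\}.$$
The *margin* of $\gamma$ is $\rho(\gamma)=w(\gamma)b(\gamma)$, with $\rho=0$ when $w=0$.

**Theorem 2 (Finite ood zoom-in).** *Let $K\ge2$ and $d\ge1$. There is an in-context algorithm $h$, built from the training environments alone, such that for all $t\ge1$, all $R$ and all $\gamma\in V\cap\Theta_R$,*
$$\mathcal R_t(h,\gamma)\le A\min\Big\{1,\frac1{t\,\rho(\gamma)^2}\Big\},$$
*where $A$ depends only on $(K,d,R)$.*

The margin is positive at every point of $V$ with distinct classes. Taking $K=2$ and $t\to\infty$ therefore recovers Theorem 3 of Gupta et al. at these points.

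The remaining points cannot all be included. On $\partial V$, two admissible labelings share one marginal. When two classes coincide, the marginal does not show how their mass is split. The prediction $1/2$, used for that case in the original proof, is optimal only for equal weights.

## 4 ICRM under the lens of symmetry

Theorem 2 weakens near $\partial V$. We now compute exactly what the boundary costs.

Call $\xi\in\partial V\cap\Theta$ *regular* if $w(\xi)>0$ and $\xi$ has exactly two nearest sites. The other points lie in finitely many affine subspaces of codimension at least two, so they have zero surface measure. Near a regular point, $V$ is a half-space with inner unit normal $n(\xi)$. The opposite half-space belongs to $\tau^{-1}V$ for some $\tau\neq\mathrm{id}$. We call $\bar\xi=\tau\xi$ the *twin* of $\xi$. It is another regular point, with the same inputs and different class names.

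Let $J(\xi)$ be the Fisher information of the unlabeled model $\gamma\mapsto M_\gamma$ at $\xi$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
$$v(\xi)=\sqrt{n^\top J(\xi)^{-1}n},\qquad \Psi(\xi)=\int_{\mathbb R}\Phi(z)\,\mathrm{KL}\big(P_\xi\,\big\|\,\Phi(z)P_\xi+\Phi(-z)P_{\bar\xi}\big)\,dz.$$
The ambiguous layer has width of order $v/\sqrt t$, and $\Psi$ is the cost per unit width. Note that $0<\Psi\le\int\Phi\log(1/\Phi)<\infty$. The *perimeter* of $V$ with weight $f$ is the surface integral
$$\mathcal P(f)=\int_{\partial V\cap\Theta}f(\xi)\,v(\xi)\,\Psi(\xi)\,d\xi .$$

Call $f\ge0$ *admissible* if it is continuous, invariant under relabeling, compactly supported in $\Theta$, and $\int_Vf=1$. Only when $d=1$, we also ask that $w>0$ on its support. Let $\pi_f$ have density $f$ on $V$. In words, the unlabeled mixture is drawn from a continuous density, and the Voronoi rule names its classes.

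**Theorem 3 (Exact zoom-in).** *For every admissible $f$, the perimeter $\mathcal P(f)$ is finite and, with $E\sim\pi_f$,*
$$\lim_{t\to\infty}\sqrt t\,\big[H(Y\mid X,C_t)-H(Y\mid X,E)\big]=\mathcal P(f).$$
*Further, let $f'$ be admissible and bounded by a multiple of $f$. Then ICRM trained on $\pi_f$ and tested on $\pi_{f'}$ satisfies*
$$\lim_{t\to\infty}\sqrt t\int\mathcal R_t(h_{\pi_f},\gamma)\,d\pi_{f'}(\gamma)=\mathcal P(f').$$
*No algorithm has a smaller limit, even one that knows $f'$.*

For $d\ge2$, the theorem needs neither a margin nor any separation between classes. It also shows how to use ICRM itself out of distribution. Compute $V$ from the training environments, pick an admissible $f$ that is positive on $\Theta_R$, and train on synthetic environments from $\pi_f$. The result has the optimal constant for all admissible test distributions supported in $\Theta_R$ at once.

The perimeter is positive unless $f$ vanishes on $\partial V$. One might hope that a better rule for naming the classes would have no boundary. Our last result excludes this for every rule, deterministic or random.

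**Theorem 4 (No fast zoom-in).** *There are $R_0$ and $c>0$, depending only on $(K,d)$, with the following property. If $\pi$ has any density $f$ on $\Theta$ with $\sum_\sigma f(\sigma\gamma)\ge a$ on $\Theta_{R_0}$, then $\Delta_t(\pi)\ge ca/\sqrt t$ for all $t\ge1$.*

The reason is that two classes can trade places continuously without ever meeting. Any naming rule must jump somewhere along the way.

## 5 Discussion

In the Gaussian model, estimating the classes costs order $1/t$ at a fixed environment, while naming them costs order $1/\sqrt t$ on average. An optimal learner hedges between twins. In the boundary computation of Appendix A.3, committing to the nearest cell would replace $\Psi(\xi)$ by $\mathrm{KL}(P_\xi\|P_{\bar\xi})/\sqrt{2\pi}$. This quantity grows without bound as the classes separate, whereas $\Psi$ stays bounded.

Our results concern exact risk minimizers, not trained transformers. The constant in Theorem 2 comes from compactness, and we make no claim about running time. The two bounds in Theorem 1 need not match for infinite-dimensional families. Finally, for $d=1$, Theorem 3 does not cover priors whose support contains coinciding classes.

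## Appendix A Theorems and proofs

### A.1 Proof of Theorem 1

We use three standard facts.

1. $\mathrm{KL}\ge2d_H^2$, and $P^{\otimes t}\wedge Q^{\otimes t}$ has mass at least $\frac12(1-d_H^2(P,Q))^{2t}$ (Tsybakov, 2009, Section 2.4).
2. $\mathrm{KL}(P\|Q)\le2(2+\log\|dP/dQ\|_\infty)\,d_H^2(P,Q)$ (Birgé and Massart, 1998).
3. If $d_H(P,Q)=u$, there is a test on $t$ samples between the Hellinger balls of radius $u/4$ around $P$ and $Q$, with both errors at most $e^{-tu^2/4}$ (Birgé, 2013).

**The limit.** By martingale convergence, $H(Y\mid X,C_t)$ decreases to $H(Y\mid X,C_\infty)$. By the law of large numbers, $C_\infty$ determines $M_E$ almost surely. Given $M_E$, it is independent of $(X,Y)$. Hence the limit is $H(Y\mid X,M_E)$.

**The lower bound.** Fact 1 and the triangle inequality give $\mathrm{KL}(\eta\|q)+\mathrm{KL}(\eta'\|q)\ge d_H^2(\eta,\eta')$ for every $q$. Integrate this against $(M_e^{\otimes t}\wedge M_{e'}^{\otimes t})\otimes(M_e\wedge M_{e'})$. Whenever $d_H(M_e,M_{e'})\le t^{-1/2}$, we obtain
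$$\mathcal R_t(h,e)+\mathcal R_t(h,e')\ge\tfrac12(1-1/t)^{2t}\operatorname{dis}(e,e')\ge\tfrac1{32}\operatorname{dis}(e,e').$$
Averaging over a coupling proves the bound.

**The upper bound.** Run the test of Fact 3 between every two of the $N(r)$ centers that are more than $4r$ apart. Output a center that loses no test, or any center if there is none. If $M_E$ lies in one of the balls, its center loses no test with probability at least $1-N(r)e^{-4tr^2}\ge1-1/t$. The output is then within $5r$ of $M_E$. Since $1/t\le r^2$, the overall failure probability is at most $2r^2$.

Draw $E'$ from the posterior of $E$ given $C_t$. Then $(E',C_t)$ has the law of $(E,C_t)$, so
$$P\big(d_H(M_E,M_{E'})>10r\big)\le4r^2.$$
Given $(E,E')$, the query has law $M_E$. Also $dM_e\le2\,d(M_e\wedge M_{e'})+2(\sqrt{dM_e}-\sqrt{dM_{e'}})^2$. Therefore
$$\mathbb E\,d_H^2\big(\eta_E(X),\eta_{E'}(X)\big)\le2\,\Omega(10r)+404\,r^2.$$

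Predict with $(1-1/t)\,\eta_{E'}(X)+1/(Kt)$. By convexity, the smoothing adds at most $1/t$ to the squared Hellinger distance, and averaging the prediction over $E'$ cannot increase the loss. The likelihood ratio is at most $Kt$, so Fact 2 finishes the proof. ∎

### A.2 Proof of Theorem 2

From here on, $A$ and $c$ denote positive constants that may change from line to line. We first relate moments to parameters, using the zero count of Kalai et al. (2010) and the Hilbert basis argument of Belkin and Sinha (2010).

An *atom* is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric. Its size $|\theta|=\max(\|\mu\|,\|\Sigma\|^{1/2})$ defines a translation-invariant metric. For a signed measure $\nu=\sum_jc_j\delta_{\theta_j}$, put
$$q_\theta(u)=\mu^\top u+\tfrac12u^\top\Sigma u,\qquad F_\nu=\sum_jc_je^{q_{\theta_j}},\qquad m_\beta(\nu)=\partial^\beta F_\nu(0),\qquad |\nu|_N=\max_{|\beta|\le N}|m_\beta(\nu)|.$$
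For a Gaussian mixture, the $m_\beta$ are its moments. Translating all atoms by a bounded $\theta$ multiplies $F_\nu$ by $e^{q_\theta}$, so it changes $|\nu|_N$ by a bounded factor. The dilation $(\mu,\Sigma)\mapsto(s\mu,s^2\Sigma)$ multiplies distances by $s$ and $m_\beta$ by $s^{|\beta|}$.

**Lemma 1.** *If $\nu$ has at most $n$ atoms, all of size at most $L$, then $|\nu|_N\le A|\nu|_{2n-2}$, with $A=A(n,d,L,N)$.*

*Proof.* By restricting $F_\nu$ to lines through the origin, we may take $d=1$. Translate so that all variances are at least one. Then $m_k(\nu)=\Lambda_\nu(x^k)$, where $\Lambda_\nu$ is integration against a linear combination $g_\nu$ of $n$ Gaussian densities.

A nontrivial combination with distinct variances has at most $2n-2$ zeros (Kalai et al., 2010). Strict sign changes survive small perturbations of the variances, so $g_\nu$ always has at most $2n-2$ sign changes. Hence some polynomial $Q_\nu$, of degree at most $2n-2$ and unit coefficient norm, satisfies $Q_\nu g_\nu\ge0$.

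The vectors $(m_k(\delta_{\theta_j}))_{j\le n}$, for $k\geq0$, have entries polynomial in the atoms. By Hilbert's basis theorem, those with $k\le N_0$ generate the same module as all of them, for some $N_0$. Thus $|m_k(\nu)|\le A_k|\nu|_{N_0}$ for every $k$, and it suffices to treat $N=N_0$.

If the claim fails, there is a sequence with $|\nu|_{N_0}=1$ and $|\nu|_{2n-2}\to0$. Along a subsequence, $\Lambda_\nu\to\Lambda\ne0$ on every polynomial, and $Q_\nu\to Q\ne0$. The functional $\Lambda$ vanishes in degrees up to $2n-2$. The form $(S,T)\mapsto\Lambda(QST)$ is positive semidefinite and vanishes at $(1,1)$. By Cauchy–Schwarz, $\Lambda(QS)=0$ for every $S$. Division by $Q$ now gives $\Lambda=0$, a contradiction. ∎

**Lemma 2.** *In Lemma 1, suppose $\nu=\nu'+\nu''$, with supports at distance at least $r>0$. Then $|\nu'|_{2n-2}\le A|\nu|_{2n-2}$, with $A=A(n,d,L,r)$.*

*Proof.* Otherwise take a sequence with $|\nu|_{2n-2}/|\nu'|_{2n-2}\to0$ whose atoms converge. Group the atoms by their distinct limits $\vartheta_l$, so that $\nu=\sum_l\nu_l$. Each group belongs entirely to $\nu'$ or to $\nu''$. Normalize so that $\max_l|\nu_l|_{2n-2}=1$. By Lemma 1, every moment of $\nu$ tends to zero.

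Translate $\nu_l$ by $-\vartheta_l$ to get $\tilde\nu_l$, whose atoms have size at most some positive $s\to0$. Lemma 1, applied after dilating by $1/s$, gives $|m_\beta(\tilde\nu_l)|\le A_\beta s^{|\beta|-(2n-2)}$. The moments of order at most $2n-2$ are bounded. So along a subsequence, each $F_{\tilde\nu_l}$ converges coefficientwise to a polynomial $Q_l$. These polynomials are not all zero, and
$$\sum_lQ_l\,e^{q_{\vartheta_l}}=0.$$
On a generic line through the origin, the $q_{\vartheta_l}$ stay distinct and the nonzero $Q_l$ stay nonzero. One term then dominates at infinity, a contradiction. ∎

Let $m(\gamma)$ be the vector of moments of $M_\gamma$ up to order $4K-2$.

**Lemma 3.** *Let $\gamma,\gamma'\in\Theta_R$ with $w(\gamma)>0$, and let $\epsilon=\|m(\gamma)-m(\gamma')\|\le c\,w(\gamma)$. Then $\|\sigma\gamma'-\gamma\|_\gamma\le A\epsilon/w(\gamma)$ for some $\sigma$. The constants depend only on $(K,d,R)$.*

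*Proof.* We prove this by induction on $k$ for positive measures $G,G'$ with $k$ atoms each. The atoms have size at most $L$ and weights in $[1/L,1]$, for arbitrary $L$. Total masses are unrestricted, and atoms of $G'$ may repeat. Here $\epsilon=|G-G'|_{4k-2}$, and $s_1=w=1$ if $k=1$.

For $k=1$, the moments $p$, $p\mu$ and $p(\Sigma+\mu\mu^\top)$ give the claim directly.

Let $k\ge2$. It suffices to show that every sequence with $\epsilon/w\to0$ has a subsequence on which the error is $O(\epsilon/w)$. Let $\ell$ be the diameter of the union of the two supports. Translate one atom to the origin and dilate by $1/\ell$. Up to constants, this multiplies $w$ by $\ell^{-(4k-2)}$, multiplies $\epsilon$ by at most the same factor, and preserves the local norm. So we may assume $\ell=1$.

Now $\epsilon\to0$. Pass to a subsequence on which atoms and weights converge. The two limit measures are equal, by Lemma 2 applied to each atom of their difference. Their common support has diameter one, so it has at least two points. Group the atoms by their limits, writing $G=\sum G_l$ and $G'=\sum G_l'$, with $1\le k_l,k_l'<k$ atoms. Lemma 2 gives $|G_l-G_l'|_{4k-2}=O(\epsilon)$. Also $w(G_l)\ge w(G)$.

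Suppose $k_l'<k_l$. Split atoms of $G_l'$ into equal pieces at the same location until there are $k_l$. The induction hypothesis matches each atom $\theta_i$ of $G_l$ to one at distance $o(s_i(G_l))$. These $k_l$ matches are at distinct locations, a contradiction. So $k_l'\ge k_l$ for all $l$, and equality holds because both sum to $k$.

Apply the induction hypothesis to each pair $(G_l,G_l')$. Different groups stay a fixed distance apart, so $s_i(G_l)=O(s_i(G))$. The claim follows. ∎

Lemma 3 also shows that $J(\gamma)$ is invertible when $w(\gamma)>0$. Indeed, along a null direction of $J$ the density would have zero derivative, and so would $m$.

*Proof of Theorem 2.* The explicit formula for Gaussians gives
$$\mathrm{KL}(P_\gamma\|P_{\gamma'})\le A\|\gamma-\gamma'\|^2\qquad\text{on }\Theta_R.\tag{1}$$
Let $\gamma\in V\cap\Theta_R$, $\gamma'\in\overline V\cap\Theta_R$ and $\epsilon=\|m(\gamma)-m(\gamma')\|$. If $\epsilon<c\rho(\gamma)$ with $c$ small, Lemma 3 puts some $\sigma\gamma'$ within local distance $b(\gamma)/2$ of $\gamma$, hence in $V$. Since $\gamma'\in\overline V$, this forces $\sigma=\mathrm{id}$. Thus
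$$\epsilon<c\rho(\gamma)\quad\Longrightarrow\quad\|\gamma'-\gamma\|_\gamma\le A\epsilon/w(\gamma)\le b(\gamma)/2.\tag{2}$$
By (1), (2) and the chain rule, for every value of $\epsilon$,
$$\int\mathrm{KL}(\eta_\gamma\|\eta_{\gamma'})\,dM_\gamma\le A_R\min\{1,\epsilon^2/\rho(\gamma)^2\}.\tag{3}$$
The minimum is read as $1$ if $\rho=0$. We may take $A_R$ increasing to infinity.

Let $\hat m$ be the empirical moments of the context. The algorithm predicts with $\eta_{\hat\gamma}$, where $(\hat R,\hat\gamma)$ is a measurable minimizer of
$$\sqrt t\,\|m(\gamma')-\hat m\|+A_{R'}\qquad\text{over }R'\text{ and }\gamma'\in\overline V\cap\Theta_{R'}.$$
Put $Z=\sqrt t\,\|\hat m-m(\gamma)\|$, whose fourth moment is bounded uniformly on $\Theta_R$. Comparison with the candidate $(R,\gamma)$ gives $A_{\hat R}\le Z+A_R$ and $\sqrt t\,\|m(\hat\gamma)-m(\gamma)\|\le2Z+A_R$. By (3) at radius $\max(R,\hat R)$, the loss is at most
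$$(Z+A_R)\min\{1,(2Z+A_R)^2/(t\rho^2)\}.$$
Taking expectations proves the theorem. ∎

### A.3 Proof of Theorem 3

We write $M_\gamma(x)$ for the density. On $\Theta_R$, the first three derivatives of $\gamma\mapsto\log M_\gamma(x)$ are bounded by $A(1+\|x\|^6)$. The log-probabilities under $\eta_\gamma(x)$ are bounded in absolute value by $A(1+\|x\|^2)$. These bounds justify the Taylor expansions and continuity statements below.

The twin map is an involution that preserves surface measure, $v$, and every invariant function. It satisfies $n(\bar\xi)=-\tau n(\xi)$.

**Lemma 4.** *Let $f\ge0$ be continuous, invariant and compactly supported in $\Theta$. Every in-context predictor satisfies*
$$\liminf_{t\to\infty}\sqrt t\int_Vf(\gamma)\,\mathcal R_t(h,\gamma)\,d\gamma\ge\mathcal P(f).$$

*Proof.* At a regular point $\xi$, put $\zeta(\xi)=J^{-1}n/v$. Then $\zeta^\top J\zeta=1$ and $n^\top\zeta=v$. For $|u|\le L$, define
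$$\gamma_u=\xi+u\,\zeta(\xi)/\sqrt t\quad(u>0),\qquad\gamma_u=\bar\xi+|u|\,\zeta(\bar\xi)/\sqrt t\quad(u<0).$$
For large $t$ these points lie in $V$. In both cases the marginal is $M_{\xi+u\zeta(\xi)/\sqrt t}$.

Let $Z_t(u)$ be the likelihood ratio of the context under $\gamma_u$ against $\xi$. Under $\xi$, Taylor expansion gives $\log Z_t(u)=uz_t-u^2/2+o_P(1)$ uniformly in $|u|\le L$, where $z_t\Rightarrow\mathcal N(0,1)$. Moreover,
$$\int_{-L}^L\mathcal R_t(h,\gamma_u)\,du=\mathbb E_\xi\int\!\!\int_{-L}^LZ_t(u)\,M_{\gamma_u}(x)\,\mathrm{KL}\big(\eta_{\gamma_u}(x)\,\|\,h(x;C_t)\big)\,du\,dx.$$
For each $(x,C_t)$, the inner integral is minimized by the corresponding weighted average of the $\eta_{\gamma_u}(x)$. Substitute this minimizer and apply Fatou's lemma for convergence in distribution. Since $\varphi(z)e^{uz-u^2/2}=\varphi(z-u)$, the lower limit is at least
$$\int_{\mathbb R}\big[\alpha_+\mathrm{KL}(P_\xi\|Q_z)+\alpha_-\mathrm{KL}(P_{\bar\xi}\|Q_z)\big]dz,$$
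where
$$\alpha_\pm(z)=\int_0^L\varphi(z\mp u)\,du,\qquad Q_z=\frac{\alpha_+P_\xi+\alpha_-P_{\bar\xi}}{\alpha_++\alpha_-}.$$
Call this bound $B_L(\xi)$. As $L\to\infty$, we have $\alpha_\pm\to\Phi(\pm z)$, so $\liminf_LB_L(\xi)\ge\Psi(\xi)+\Psi(\bar\xi)$.

Let $F\subset\{f>0\}$ be a compact set of regular points that is closed under twins. For small $u_0$, the map $(\xi,u)\mapsto\xi+u\zeta(\xi)$ sends $F\times(0,u_0)$ injectively into $V$. Its Jacobian tends uniformly to $v(\xi)$ as $u\to0$. Change variables, average over twins, and use Fatou's lemma:
$$\liminf_t\sqrt t\int_Vf\,\mathcal R_t\ge\tfrac12\int_Ff\,v\,B_L\,d\xi.$$
Let $L\to\infty$, and let $F$ exhaust the regular points in $\{f>0\}$. ∎

The next lemma ensures that corners of $V$ and nearly coinciding classes add nothing to the limit.

**Lemma 5.** *Let $S$ be the support of an admissible function. There are finite measures*
$$\omega_t\ge\sqrt t\,\min\{1,1/(t\rho^2)\}\,\mathbf 1_{S\cap V}\,d\gamma$$
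*that converge weakly to a finite measure $\omega$. The limit is absolutely continuous with respect to surface measure on the bisecting hyperplanes.*

*Proof.* Suppose first that $d\ge2$. For fixed $(\mu_i,\Sigma_i)$ and $s<1$, the set of $(\mu_j,\Sigma_j)$ with $s_{ij}\le s$ has volume $O(s^{d(d+2)})$. Since $d(d+2)>6$ and
$$1/w\le\sum_{i\ne j}s_{ij}^{-6}\prod_{l\ne i,j}s_{il}^{-4},$$
Fubini's theorem shows that $1/w$ is integrable on bounded subsets of $\mathbb A$.

Use as coordinates $p_1,\dots,p_{K-1}$, the entries of the means, and the upper triangular entries of the covariances. Give coordinate $k$ the scale $a_k=1$, $s_i$ or $s_i^2$, respectively, where $i$ is its class. Moving this coordinate by at most $a_k/8$ changes every $s_{ij}$ by a factor in $[1/2,3/2]$. Such a move therefore changes $w$ and $a_k$ by bounded factors.

Let $\gamma\in S\cap V$ with $w(\gamma)>0$. If $b\ge1/(8D)$, then $1/\rho\le8D/w$. Otherwise some bisecting hyperplane $\Pi=\{\ell=0\}$ is within local distance $b$, so $|\ell(\gamma)|\le b\sum_k|\partial_k\ell|\,a_k$. Choose the largest term. Then $\gamma=\xi+ue_k$ with $\xi\in\Pi$, where the coordinate direction $e_k$ is transverse to $\Pi$ and $|u|\le Dba_k\le a_k/8$. Consequently
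$$1/\rho(\gamma)\le A\,\beta_k(\xi)/|u|,\qquad\text{where }\beta_k=a_k/w.$$

Let $B_{\Pi,k}$ be the closure of the set of points $\xi$ that arise, with $\{w=0\}$ removed. It is bounded. We have
$$\beta_k(\xi)\le A\int_{|u|\le a_k(\xi)/8}\frac{du}{w(\xi+ue_k)},$$
so $\beta_k$ is integrable on $B_{\Pi,k}$. When $d=1$, admissibility makes $1/w$ bounded on $S$ and on $B_{\Pi,k}$, so the same conclusions hold.

Take $\omega_t$ to be a large multiple of the sum of the following measures.

- The measure $\sqrt t\min\{1,1/(tw^2)\}\mathbf 1_S\,d\gamma$. Its density is at most $1/w$ and tends to zero almost everywhere, so its mass vanishes.
- For each pair $(\Pi,k)$, the image of $\sqrt t\min\{1,\beta_k(\xi)^2/(tu^2)\}\,d\xi\,du$ on $B_{\Pi,k}\times\mathbb R$ under $(\xi,u)\mapsto\xi+ue_k$. Rescaling $u$ shows that it converges weakly to $4\beta_k\,d\xi$ on $B_{\Pi,k}$. ∎

*Proof of Theorem 3.* Fix $R$ such that $S=\operatorname{supp}f\subset\Theta_R$. Let $\hat\gamma$ minimize $\|m(\cdot)-\hat m\|$ over $\overline V\cap\Theta_R$. For $\gamma\in V\cap\Theta_R$, the error $\epsilon=\|m(\hat\gamma)-m(\gamma)\|$ satisfies $\mathbb E\epsilon^4\le A/t^2$. By (3),
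$$\mathcal R_t(\eta_{\hat\gamma},\gamma)\le A\min\{1,1/(t\rho^2)\}.\tag{4}$$
Lemmas 4 and 5 now give $\mathcal P(f)\le\liminf\sqrt t\,\Delta_t(\pi_f)<\infty$. It remains to match this lower bound.

**A hedged predictor.** Fix $\delta>0$ with $\omega\{w=\delta\}=0$. If $w(\hat\gamma)<\delta$, set $h^\delta=\eta_{\hat\gamma}$. Otherwise, let $U_t(\gamma)$ be the average of $\nabla_\gamma\log M_\gamma$ over the context, and set
$$\tilde\gamma=\hat\gamma+J(\hat\gamma)^{-1}U_t(\hat\gamma),\qquad W\sim\mathcal N\big(\tilde\gamma,J(\hat\gamma)^{-1}/t\big),$$
$$q_\sigma=P(\sigma W\in V\mid C_t),\qquad h^\delta=\sum_\sigma q_\sigma\,\eta_{\sigma\hat\gamma}.$$
The weights sum to one. In this second case, relabeling $\hat\gamma$ does not change $h^\delta$.

**A uniform bound.** Work on the event $w(\hat\gamma)\ge\delta$. Lemma 3, centered at $\hat\gamma$, gives
$$\min_\sigma\|\sigma\gamma-\hat\gamma\|\le A\epsilon/\delta.\tag{5}$$
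For $\epsilon>c\delta$, this holds because $\Theta_R$ is bounded. By the mean value theorem,
$$\|U_t(\hat\gamma)\|\le\|U_t(\gamma)\|+A_\delta\,\epsilon\cdot\frac1t\sum_{x\in C_t}(1+\|x\|^6).$$
Also $J^{-1}$ is bounded on $\Theta_R\cap\{w\ge\delta\}$. Hence $\mathbb E[\|W-\hat\gamma\|^2;\ w(\hat\gamma)\ge\delta]\le A_\delta/t$.

By (2) and the inequality $\|\cdot\|_\gamma\le\|\cdot\|/w(\gamma)$, the event $W\notin V$ requires $\epsilon\ge c\rho$ or $\|W-\hat\gamma\|\ge\rho/2$. Convexity of the loss, (4) and Markov's inequality give
$$\mathcal R_t(h^\delta,\gamma)\le A_\delta\min\{1,1/(t\rho^2)\}.\tag{6}$$

**The boundary layer.** Let $\xi$ be regular, with $f(\xi)>0$ and $w(\xi)>\delta$. Let $\gamma_t=\xi+un/\sqrt t$ with $u>0$. By Lemma 3, a relabeling of $\hat\gamma$ is within $O_P(t^{-1/2})$ of $\gamma_t$. For this relabeling, Taylor expansion gives
$$\sqrt t\,(\tilde\gamma-\gamma_t)=J(\xi)^{-1}\sqrt t\,U_t(\gamma_t)+o_P(1)\ \Rightarrow\ \mathcal N(0,J(\xi)^{-1}).$$
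Therefore $(q_{\mathrm{id}},q_\tau)\Rightarrow(\Phi(z),\Phi(-z))$, where $z\sim\mathcal N(u/v,1)$. The loss is bounded and continuous in $(\gamma_t,\hat\gamma,q)$, so
$$\mathcal R_t(h^\delta,\gamma_t)\to\int\varphi(z-u/v)\,\mathrm{KL}\big(P_\xi\,\|\,\Phi(z)P_\xi+\Phi(-z)P_{\bar\xi}\big)\,dz.\tag{7}$$
The integral of this limit over $u>0$ is $v(\xi)\Psi(\xi)$.

**Passing to the limit.** Consider the measures $\kappa_t=\sqrt t\,\mathcal R_t(h^\delta,\gamma)\mathbf 1_{S\cap V}\,d\gamma$. By (6), $\kappa_t\le A_\delta\omega_t$. Let $\kappa\le A_\delta\omega$ be any subsequential weak limit. It gives no mass to $\{w=\delta\}$ or to nonregular boundary points.

First consider the open set $\{f>0,\ w>\delta\}$. Inside $V$, the margin is locally bounded below, so (6) shows that $\kappa$ lives on $\partial V$. Near a regular point, $\rho(\xi+un)\ge cu$ for small $u>0$. Hence (6) bounds the left side of (7) by a multiple of $\min\{1,u^{-2}\}$. Dominated convergence gives $\kappa=v\Psi\,d\xi$ on this set.

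Next consider $\{w<\delta\}$. On a compact subset of it, (5) shows that $w(\hat\gamma)\ge\delta$ forces $\epsilon$ to exceed a positive constant. This has probability $O(1/t)$. So (4) gives $\kappa\le A\omega$ on $\{w<\delta\}$, with $A$ independent of $\delta$.

ICRM is at least as good as $h^\delta$ on average, so
$$\limsup_t\sqrt t\,\Delta_t(\pi_f)\le\mathcal P(f)+A\,\omega\{w<\delta\}.$$
The set $\{w=0\}$ has codimension at least two, so it is $\omega$-null. Letting $\delta\to0$ proves the first claim.

**Distribution shift.** Suppose $f'\le Lf$. The average risk of $h_{\pi_f}$ under $\pi_{f'}$ equals
$$L\,\Delta_t(\pi_f)-\int_V(Lf-f')\,\mathcal R_t(h_{\pi_f},\gamma)\,d\gamma.$$
Multiply by $\sqrt t$ and apply Lemma 4 to $Lf-f'$. The upper limit is at most $L\mathcal P(f)-\mathcal P(Lf-f')=\mathcal P(f')$. Lemma 4 applied to $f'$ gives the matching lower bound for every algorithm. ∎

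### A.4 Proof of Theorem 4

Let $\lambda(\gamma)$ be the point of the orbit $\{\sigma\gamma\}$ that maximizes $f$, with ties broken lexicographically. Then $f(\lambda(\gamma))\ge a/K!$ on $\Theta_{R_0}$. If $w(\gamma)>0$, there is a unique permutation $\sigma(\gamma)$ with $\lambda(\gamma)=\sigma(\gamma)\gamma$. It satisfies $\sigma(\tau\gamma)=\sigma(\gamma)\tau^{-1}$.

**A ball with mixed labelings.** The space of pairs $(\mu,\Sigma)$ has dimension at least two. Place classes 1 and 2 at opposite points of a small circle in it. Place the other classes at distinct points off the circle, and use equal weights. A half turn gives a path from some $\gamma_0$ to $\tau\gamma_0$, where $\tau=(1\,2)$. Choose $r_0$ and $R_0$ so that the closed $r_0$-neighborhood $T$ of the path lies in $\Theta_{R_0}\cap\{w>0\}$.

Slide a ball of radius $r_0$ along the path. The fraction of it occupied by each value of $\sigma(\cdot)$ varies continuously. If some value occupied more than $2/3$ of every ball, it would be the same value throughout. This contradicts $\sigma(\tau\gamma)=\sigma(\gamma)\tau^{-1}$ at the endpoints. So in some ball $B$, every fraction is at most $2/3$.

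**A coupling.** Two independent uniform points of $B$ have different values of $\sigma$ with probability at least $1/3$. Cut the segment between them into $k$ equal pieces, with endpoints $\xi_0,\dots,\xi_k$. For some fixed $j$,
$$P\big(\sigma(\xi_j)\ne\sigma(\xi_{j+1})\big)\ge1/(3k).$$
Each $\xi_j$ has density at most $2^D/\mathrm{vol}(B)$. Put $e=\lambda(\xi_j)$ and $e'=\lambda(\xi_{j+1})$. After multiplication by $ca$, the law of $(e,e')$ has both marginals below $\pi$. It extends to a coupling of $\pi$ with itself by adding the normalized product of the two remainders.

By (1), $d_H(M_e,M_{e'})\le A/k$. By compactness, two different relabelings of a point of $T$ are at total variation distance at least $c$. So when the two permutations differ and $k$ is large, $\mathrm{TV}(P_e,P_{e'})\ge c/2$. Coupling the inputs maximally shows that
$$\mathrm{TV}(P_e,P_{e'})\le\sqrt2\,d_H(M_e,M_{e'})+\sqrt{2\operatorname{dis}(e,e')}.$$
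Hence $\operatorname{dis}(e,e')$ is bounded below on this event. Taking $k=\lceil A/r\rceil$ gives $\Omega(r)\ge car$ for small $r$. Theorem 1 proves the claim for large $t$, and monotonicity of $\Delta_t$ extends it to all $t$. ∎

### A.5 Extension to nonlinear mixing

Suppose the Gaussian variable $z$ is latent, and we observe $x=g(z)$ for an unknown injective Borel map $g$. Let $\mathcal Q$ be the span of the constants and of the differences between the latent log-densities of the training classes. Assume that $\mathcal Q$ contains $z_i$ and $z_i^2$ for every $i$. For diagonal training covariances, this is the variability condition of Gupta et al.

**Proposition 1.** *The training distributions determine an invertible affine image $\tilde z$ of $z$, as a function of $x$, up to null sets and an orthogonal map. Theorems 2–4 hold with $\gamma$ denoting the parameters of $\tilde z$.*

*Proof.* We follow the density-ratio and degree arguments of Khemakhem et al. (2020) and Sorrenson et al. (2020). The map $g$ has a Borel inverse on its image, so it preserves density ratios. The training distributions therefore determine the space $\mathcal Q\circ g^{-1}$.

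An element of $\mathcal Q$ whose square lies in $\mathcal Q$ has degree at most one. By assumption, such elements span all affine functions. Choose a basis $1,\tilde z_1,\dots,\tilde z_d$ of this span that is orthonormal under one fixed training class. It is unique up to an orthogonal map, and all our definitions are invariant under such maps. Nondegenerate Gaussians share their null sets, so $x$ and $\tilde z$ determine each other almost surely in every test environment. ∎

The proposition requires neither smoothness of $g$ nor diagonal test covariances.

## Appendix B Related work

**Unlabeled context.** Blanchard et al. (2021) observed that marginal transfer attains each environment's Bayes risk when the marginal determines the conditional. The limit in Theorem 1 is a routine information-theoretic counterpart, and the new part is the pair of finite-context bounds. Müller et al. (2023) give necessary criteria for context to help. Liu and Zhou (2026) prove generalization bounds for transformers in a domain generalization framework. Bayesian analyses of in-context learning cover labeled prompts (Wakayama and Suzuki, 2025; Ma et al., 2025) and empirical Bayes problems (Cannella et al., 2026). Our modulus $\Omega$ is a prior-averaged relative of that of Donoho and Liu (1991).

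**Gaussian mixtures.** Closest in its loss is Yamazaki (2014), who derives $1/t$ expansions for latent-label prediction at a fixed regular parameter, taking the correct naming as given. For two classes, the factor $w^{-2}=s_{12}^{-12}$ in Theorem 2 agrees with the sample complexity of Hardt and Price (2015). Nguyen et al. (2026) prove inverse inequalities and minimax parameter rates using an equivalent distance between atoms and the same $4K-2$ moments. Their bounds for general configurations use the minimum separation. Lemma 5 needs the product form in Lemma 3, because the minimum separation raised to the power $-(4K-2)$ is not integrable for large $K$. The induction over clusters follows the spirit of Heinrich and Kahn (2018).

**Boundaries.** Theorem 3 parallels the recovery of perimeter from short-time heat flow (Ledoux, 1994). Smoothing a hard decision into the weight $\Phi$ also occurs in bagging (Bühlmann and Yu, 2002). The obstruction behind Theorem 4 is related to the impossibility of continuous canonicalization (Dym et al., 2024). We know of no earlier result that quantifies its cost for prediction from unlabeled context.

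## References

- Belkin, M., Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.
- Birgé, L. (2013). Robust tests for model selection. *IMS Collections* 9.
- Birgé, L., Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli* 4.
- Blanchard, G., Deshmukh, A., Dogan, U., Lee, G., Scott, C. (2021). Domain generalization by marginal transfer learning. *JMLR* 22.
- Bühlmann, P., Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- Cannella, N., Teh, A., Han, Y., Polyanskiy, Y. (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.
- Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Dym, N., Lawrence, H., Siegel, J. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.
- Gupta, S., Jegelka, S., Lopez-Paz, D., Ahuja, K. (2023). Context is environment. arXiv:2309.09888.
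- Hardt, M., Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *STOC*.
- Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Kalai, A., Moitra, A., Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- Khemakhem, I., Kingma, D., Monti, R., Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA. *AISTATS*.
- Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118.
- Liu, P., Zhou, D.-X. (2026). Ghost in the kernel. arXiv:2607.00479.
- Ma, T., Wang, T., Samworth, R. (2025). Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254.
- Müller, J., Kühmichel, L., Rohbeck, M., Radev, S., Köthe, U. (2023). Towards context-aware domain generalization. arXiv:2312.10107.
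- Nguyen, H., Le, D., Rinaldo, A., Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
- Sorrenson, P., Rother, C., Köthe, U. (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks. *ICLR*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wakayama, T., Suzuki, T. (2025). In-context learning is provably Bayesian inference. arXiv:2510.10981.
- Yamazaki, K. (2014). Asymptotic accuracy of distribution-based estimation of latent variables. *JMLR* 15; arXiv:1204.2069.
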